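# An elementary proof of the error bounds for projected least squares tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected least squares (PLS) estimates a quantum state by linear inversion, followed by a Frobenius projection onto state space. Guţă, Kahn, Kueng and Tropp bounded its trace-distance error for 2-designs, Pauli observables and Pauli basis measurements. We give a short, self-contained proof of their theorem with the same constants. It uses no matrix concentration theorem, neither Lieb's theorem nor the Golden–Thompson inequality, and no formula for the projection. The tools are the spectral theorem, scalar convexity and the Cauchy–Schwarz inequality. Two brief supplements recover the effective-rank extension and the bound for the uniform POVM.

## I. Introduction

Quantum state tomography asks for an estimate of an unknown state from measurement outcomes, together with error bars. Guţă, Kahn, Kueng and Tropp [1] showed that PLS provides both, at a sampling rate that adapts to the rank. Their proof computes a variance separately for each measurement. It then applies the matrix Bernstein inequality [2], which rests on Lieb's concavity theorem. Finally, it passes to the trace norm by analyzing an eigenvalue-thresholding formula for the projection.

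Extensions to channels [3], drifting sources [4] and distributed devices [5] keep this architecture. Xia and Koltchinskii [6] had earlier analyzed the same projection by showing that it is also optimal in operator norm. Their passage to the trace norm loses a further factor of four. Matrix Bernstein inequalities that avoid Lieb's theorem are available through the Golden–Thompson inequality [7] or exchangeable pairs [8], but their stated constants are too weak for the theorem of [1].

In this work, we prove that theorem from first principles. The argument tracks a single quantity: the *spread* of the least-squares error, meaning its largest eigenvalue minus its smallest.

### A. Background and estimator

Let $\rho$ be a state on $\mathbb C^d$, with $d\ge2$. An experiment measures $n$ independent copies of $\rho$, divided equally among $K$ POVMs. For each POVM element $M$, let $f_M$ be its relative frequency among the runs of its own POVM. The least-squares and PLS estimators are

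$$
\hat L_n=\operatorname*{argmin}_{X=X^\dagger}\sum_M\big(f_M-\operatorname{tr}(MX)\big)^2,
\qquad
\hat\rho_n=\operatorname*{argmin}_{\omega\text{ a state}}\|\hat L_n-\omega\|_2 .
$$

Here $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ denote the trace, Frobenius and operator norms. Inequalities between matrices refer to the semidefinite order.

Rank-one projectors $P_1,\dots,P_m$ on $\mathbb C^q$ form a *2-design* if, for all $X$,

$$
\frac qm\sum_{l=1}^m\operatorname{tr}(P_lX)P_l=\mathcal D(X):=\frac{X+\operatorname{tr}(X)\mathbb I}{q+1}. \tag{1}
$$

The three scenarios of [1], each with its dimension factor $g$, are the following.

- **Structured POVMs** ($g=2d$): the single POVM $\{\frac dmP_l\}$ given by a 2-design on $\mathbb C^d$.
- **Pauli observables** ($d=2^k$, $g=d^2$): the POVMs $\{\frac12(\mathbb I\pm W)\}$, one for each of the $d^2$ Pauli matrices $W$ on $k$ qubits.
- **Pauli basis measurements** ($d=2^k$, $g=3^k\le d^{1.6}$): the $3^k$ ways of measuring $\sigma_x$, $\sigma_y$ or $\sigma_z$ on each qubit.

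Throughout, we write

$$
N=\hat L_n-\rho,\qquad w=\lambda_{\max}(N)-\lambda_{\min}(N),\qquad r=\min\{\operatorname{rank}\rho,\operatorname{rank}\hat\rho_n\}.
$$

## II. Results

### A. Error bounds and confidence regions

**Theorem 1** ([1, Theorem 1]). *In each of the three scenarios, and for every $t\ge0$,*

$$
\Pr\big[\|\hat\rho_n-\rho\|_1\ge rt\big]\le d\,e^{-nt^2/(43g)}. \tag{2}
$$

*Consequently, for every $\epsilon\ge0$ and every integer $s\ge1$,*

$$
\Pr\big[\|\hat\rho_n-\rho\|_1\ge\epsilon\ \text{ and }\ r\le s\big]\le d\,e^{-n\epsilon^2/(43gs^2)}. \tag{3}
$$

Ref. [1] writes the bound in terms of $\epsilon=rt$. Because $r$ depends on the data, we keep it inside the probability. For $s=\operatorname{rank}\rho$, the condition $r\le s$ holds automatically. Setting the right side of (2) equal to $\delta$ gives the error bars of [1].

**Corollary 1.** *For $0<\delta<1$, with probability at least $1-\delta$,*

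$$
\|\hat\rho_n-\rho\|_1\le\operatorname{rank}(\hat\rho_n)\sqrt{43\,g\,n^{-1}\log(d/\delta)}.
$$

The proof simplifies each stage of the original argument.

1. *Variance.* The square of a single-shot estimator is a linear function of that estimator. Unbiasedness therefore gives the second moment, for 2-designs and Pauli bases at once.
2. *Concentration.* One short trace inequality, proved by comparing two eigenbases, replaces the matrix Bernstein inequality and the theory behind it.
3. *Projection.* The first-order optimality condition replaces the thresholding formula and the two lemmas that accompany it.

The spread also justifies the prefactor $d$. The inequality quoted from [2] controls one extreme eigenvalue, so a union bound for the operator norm would give $2d$.

*Proof sketch for Theorem 1.* The estimator $\hat L_n$ is an average of independent matrices of norm at most $d$, whose mean square is at most $g\mathbb I$. Adding them one at a time inside a trace exponential yields $\Pr[w\ge\tau]\le de^{-3n\tau^2/(32g)}$ for $0\le\tau\le1$. Deterministically, $\|\hat\rho_n-\rho\|_1\le2rw$. Take $\tau=t/2$ and note that $128/3<43$. Sections IV–VII contain the complete proof.

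### B. Performance guarantee for the uniform POVM

The uniform POVM returns a unit vector $v$ with density $d\langle v|\rho|v\rangle$ relative to the unitarily invariant probability measure. As in [1], the linear estimator is $\hat L_n=\frac1n\sum_i\big((d+1)|v_i\rangle\langle v_i|-\mathbb I\big)$.

**Theorem 2** ([1, Theorem 2]). *For the uniform POVM and every $t\ge0$,*

$$
\Pr\big[\|\hat\rho_n-\rho\|_1\ge rt\big]\le e^{2.2d-nt^2/480}.
$$

*Proof sketch for Theorem 2.* For fixed $z$, the scalar $\langle z|N|z\rangle$ has a dimension-free exponential moment bound. Averaging this bound over the sphere controls $w$, so no covering net is needed. Section VIII contains the complete proof.

## III. Conclusion

The guarantees of [1] follow, with their stated constants, from basic linear algebra and Markov's inequality. The theorems are due to the authors of [1], as is the view of $\hat L_n$ as a sum of independent matrices. Our contribution is the simpler proof. The ideas borrowed from other work are credited in the appendix, where they are used.

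# Appendix

**Outline.** Section IV writes $\hat L_n$ as an average of independent matrices. Section V bounds the spread $w$, and Section VI converts that bound to the trace norm. Section VII deduces Theorem 1 and then its effective-rank extension. Section VIII treats the uniform POVM.

## IV. Least squares estimators and their second moments

**Proposition 1.** *In each of the three scenarios, $\hat L_n=\frac1n\sum_{i=1}^nY_i$ for independent hermitian matrices $Y_i$, and*

$$
\mathbb E\hat L_n=\rho,\qquad\|Y_i\|_\infty\le d,\qquad\frac1n\sum_{i=1}^n\mathbb EY_i^2\le g\,\mathbb I .
$$

The formulas for $Y_i$ below are those of [1]. The variance bound for products of designs also appears in [5].

*Proof.* The least-squares solution is linear in the frequencies, and it equals $\rho$ when they are replaced by their means $\operatorname{tr}(M\rho)$. Hence $\mathbb E\hat L_n=\rho$.

*Pauli observables.* If run $i$ measures $W_i$ with outcome $o_i=\pm1$, put $Y_i=d\,o_iW_i$. Pauli matrices obey $\operatorname{tr}(WW')=d\,\delta_{W,W'}$, so the average of the $Y_i$ reproduces every frequency exactly. It therefore equals $\hat L_n$. Moreover, $Y_i^2=d^2\mathbb I$.

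*Structured POVMs and Pauli bases.* The six projectors $\frac12(\mathbb I\pm\sigma_a)$, $a\in\{x,y,z\}$, satisfy (1) with $q=2$, as one checks on $X=\mathbb I,\sigma_x,\sigma_y,\sigma_z$. In both scenarios, the POVM elements are thus the matrices $c\,\Pi$, where $c$ is a constant and $\Pi=P_{l_1}\otimes\dots\otimes P_{l_k}$ ranges over all products from a 2-design on $\mathbb C^q$. Structured POVMs are the case $q=d$, $k=1$.

These elements sum to $K\mathbb I$, so $c=K(q/m)^k$. If run $i$ yields $\Pi_i$, then (1) turns the normal equations $\sum_M\operatorname{tr}(M\hat L_n)M=\sum_Mf_MM$ into

$$
\mathcal D^{\otimes k}(\hat L_n)=\frac1n\sum_i\Pi_i .
$$

Hence we may take $Y_i=(\mathcal D^{-1})^{\otimes k}(\Pi_i)$, a tensor product of matrices $y=(q+1)P-\mathbb I$. Each factor has trace one and eigenvalues $q$ and $-1$. It follows that $\|Y_i\|_\infty=q^k=d$ and $y^2=(q-1)y+q\operatorname{tr}(y)\mathbb I$. Multiplying out gives

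$$
Y_i^2=\sum_{S\subseteq\{1,\dots,k\}}q^{|S|}(q-1)^{k-|S|}\,\operatorname{tr}_S(Y_i)\otimes\mathbb I_S ,
$$

where $\operatorname{tr}_S$ is the partial trace over the factors in $S$.

The right side is linear in $Y_i$. Averaging over $i$ and taking expectations therefore replaces $Y_i$ by $\rho$. Each $\operatorname{tr}_S\rho$ is a state, hence at most $\mathbb I$, and the coefficients sum to $(2q-1)^k$. This equals $2d-1$ for structured POVMs and $3^k$ for Pauli bases. ∎

## V. A trace inequality and concentration of the spread

**Proposition 2.** *In each of the three scenarios, $\Pr[w\ge\tau]\le d\,e^{-3n\tau^2/(32g)}$ for $0\le\tau\le1$.*

We use the trace exponential of Ahlswede and Winter [9], and we subtract a variance term in the exponent, following Oliveira [7]. A single step is controlled by the next lemma.

**Lemma 1.** *If $A,Z$ are hermitian and $\|Z\|_\infty\le\frac35$, then*

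$$
\operatorname{tr}e^{A+Z}\le\operatorname{tr}\big[e^A\big(\mathbb I+Z+\tfrac9{14}Z^2\big)\big].
$$

Bounds of this form are usually deduced from the Golden–Thompson inequality, as in [10]. The direct proof below uses the two-basis expansion familiar from Klein's inequality. Its last display is an instance of the mean value trace inequality of [11].

*Proof.* For real $a,b$, convexity gives $e^{a+x(b-a)}\le(1-x)e^a+xe^b$ on $0\le x\le1$. Integrating against the weights $1-x$ and $1$ yields, respectively,

$$
e^b\le e^a+(b-a)e^a+(b-a)^2\big(\tfrac13e^a+\tfrac16e^b\big), \tag{4}
$$

$$
|e^b-e^a|\le\tfrac12|b-a|\,(e^a+e^b). \tag{5}
$$

Let $A$ and $B=A+Z$ have orthonormal eigenbases $(u_j)$ and $(v_l)$, with eigenvalues $(a_j)$ and $(b_l)$. Write $c_{jl}=\langle u_j|v_l\rangle$ and $(Z^p)_{jl}=\langle u_j|Z^p|v_l\rangle$. Then $Z_{jl}=(b_l-a_j)c_{jl}$. By completeness of the bases, for integers $p,p'\ge0$,

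$$
\sum_{j,l}e^{a_j}(Z^p)_{jl}\overline{(Z^{p'})_{jl}}=\operatorname{tr}(e^AZ^{p+p'}),
$$

and the same holds with $b_l,B$ in place of $a_j,A$.

Put $\alpha=\operatorname{tr}(e^AZ^2)$ and $\beta=\operatorname{tr}(e^BZ^2)$. Apply (4) to $(a_j,b_l)$, multiply by $|c_{jl}|^2$ and sum:

$$
\operatorname{tr}e^B\le\operatorname{tr}\big[e^A(\mathbb I+Z)\big]+\tfrac13\alpha+\tfrac16\beta .
$$

To compare $\beta$ with $\alpha$, use (5), then Cauchy–Schwarz, then $Z^4\le(\frac35)^2Z^2$:

$$
\begin{aligned}
\beta-\alpha&=\sum_{j,l}(e^{b_l}-e^{a_j})(Z^2)_{jl}\,\overline{c_{jl}}
\ \le\ \frac12\sum_{j,l}(e^{a_j}+e^{b_l})\,|(Z^2)_{jl}|\,|Z_{jl}|\\
&\le\frac12\sqrt{\operatorname{tr}\big[(e^A+e^B)Z^4\big]}\,\sqrt{\alpha+\beta}
\ \le\ \frac3{10}(\alpha+\beta).
\end{aligned}
$$

Thus $\beta\le\frac{13}7\alpha$, and $\frac13\alpha+\frac16\beta\le\frac9{14}\alpha$. ∎

*Proof of Proposition 2.* Set $\theta=3\tau/(8g)$. All three scenarios have $g\ge3d/2$, so $\theta\|Y_i\|_\infty\le\frac14$. Define

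$$
V_i=\theta^2\,\mathbb EY_i^2,\qquad Z_i=\theta(Y_i-\mathbb EY_i)-\tfrac23V_i .
$$

Then $0\le V_i\le\frac1{16}\mathbb I$ and $\|Z_i\|_\infty\le\frac12+\frac1{24}<\frac35$. Furthermore,

$$
\mathbb EZ_i=-\tfrac23V_i,\qquad\mathbb EZ_i^2\le V_i+\tfrac49V_i^2\le\tfrac{37}{36}V_i .
$$

Since $\frac9{14}\cdot\frac{37}{36}<\frac23$, we have $\mathbb E\big[Z_i+\frac9{14}Z_i^2\big]\le0$. Lemma 1 now gives $\mathbb E\operatorname{tr}e^{A+Z_i}\le\operatorname{tr}e^A$ for every fixed hermitian $A$. By independence, we can remove the summands one at a time:

$$
\mathbb E\operatorname{tr}e^{Z_1+\dots+Z_n}\le\operatorname{tr}e^0=d .
$$

Proposition 1 gives $\sum_iZ_i\ge\theta nN-\frac23\theta^2ng\,\mathbb I$. Because $e^{\lambda_{\max}(X)}\le\operatorname{tr}e^X$ for hermitian $X$, we obtain

$$
\mathbb E\,e^{\theta n\lambda_{\max}(N)}\le d\,e^{2\theta^2ng/3}.
$$

Replacing each $Y_i$ by $-Y_i$ gives the same bound for $\mathbb E\,e^{-\theta n\lambda_{\min}(N)}$. The geometric mean of these two exponentials is $e^{\theta nw/2}$, so by Cauchy–Schwarz its expectation obeys the bound as well. Markov's inequality yields

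$$
\Pr[w\ge\tau]\le d\exp\big(-\tfrac12\theta n\tau+\tfrac23\theta^2ng\big)=d\,e^{-3n\tau^2/(32g)}.\qquad∎
$$

## VI. Conversion from spread to trace norm

**Proposition 3.** *For every hermitian $\hat L_n$, its projection obeys $\|\hat\rho_n-\rho\|_1\le2rw$.*

The proof tests optimality against the true state, a standard device in low-rank estimation (see, for example, [12]).

*Proof.* Moving from $\hat\rho_n$ towards another state cannot decrease the Frobenius distance to $\hat L_n$. Hence

$$
\operatorname{tr}\big[(\hat L_n-\hat\rho_n)(\omega-\hat\rho_n)\big]\le0\quad\text{for every state }\omega. \tag{6}
$$

Put $\Delta=\hat\rho_n-\rho$. The choice $\omega=\rho$ gives $\|\Delta\|_2^2\le\operatorname{tr}(N\Delta)$.

Since $\operatorname{tr}\Delta=0$, the positive and negative parts $\Delta_\pm$ both have trace $T=\frac12\|\Delta\|_1$. Since $\Delta\le\hat\rho_n$, the range of $\Delta_+$ meets the kernel of $\hat\rho_n$ only in zero, so $\operatorname{rank}\Delta_+\le\operatorname{rank}\hat\rho_n$. Likewise, $\operatorname{rank}\Delta_-\le\operatorname{rank}\rho$. Applying Cauchy–Schwarz to the eigenvalues of the part with smaller rank, we find

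$$
T^2/r\le\|\Delta\|_2^2\le\operatorname{tr}(N\Delta_+)-\operatorname{tr}(N\Delta_-)\le wT .
$$

Thus $T\le rw$. ∎

## VII. Proof of the main result

*Proof of Theorem 1.* For $t>2$, the event in (2) is empty. For $t\le2$, it implies $w\ge t/2$ by Proposition 3. By Proposition 2, its probability is then at most $de^{-3nt^2/(128g)}\le de^{-nt^2/(43g)}$. The event in (3) is contained in the event in (2) with $t=\epsilon/s$. ∎

Ref. [1] also covers states of approximately low rank. Let $\sigma_s(\omega)=\sum_{j>s}\lambda_j(\omega)$, with eigenvalues in non-increasing order.

**Theorem 3** ([1, Theorem 4]). *In each of the three scenarios, for every integer $s\ge1$ and every $\epsilon\ge0$,*

$$
\Pr\big[\|\hat\rho_n-\rho\|_1\ge\epsilon+2\min\{\sigma_s(\rho),\sigma_s(\hat\rho_n)\}\big]\le d\,e^{-n\epsilon^2/(43gs^2)}.
$$

*Proof.* Keep $\Delta$ and $T$ as in Section VI. Let $P$ and $Q$ project onto the top and bottom eigenspaces of the residual $G=\hat L_n-\hat\rho_n=N-\Delta$.

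By (6), $\hat\rho_n$ maximizes $\operatorname{tr}(G\omega)$ over states, so it is supported in the range of $P$. Hence $\operatorname{tr}(P\Delta)\ge0$. Also $\operatorname{tr}(Q\Delta)\le0$, because either $Q\hat\rho_n=0$ or $Q=\mathbb I$. Therefore

$$
\lambda_{\max}(G)\le\frac{\operatorname{tr}(PN)}{\operatorname{tr}P}\le\lambda_{\max}(N),\qquad
\lambda_{\min}(G)\ge\frac{\operatorname{tr}(QN)}{\operatorname{tr}Q}\ge\lambda_{\min}(N).
$$

It follows that $\|\Delta\|_\infty=\|N-G\|_\infty\le w$.

Since $\Delta\le\hat\rho_n$, the min–max principle gives $\lambda_j(\Delta)\le\min\{w,\lambda_j(\hat\rho_n)\}$. Summing the positive eigenvalues yields $T\le sw+\sigma_s(\hat\rho_n)$. In the same way, $-\Delta\le\rho$ yields $T\le sw+\sigma_s(\rho)$. The event in the theorem thus forces $w\ge\epsilon/(2s)$. It is empty for $\epsilon>2$, and otherwise Proposition 2 gives the claim. ∎

## VIII. Convergence guarantee for the uniform POVM

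We use two standard properties of the invariant probability measure $\mathrm dv$ on the unit sphere of $\mathbb C^d$. First, it satisfies (1), with the average over $l$ replaced by an integral. This gives $\mathbb E\hat L_n=\rho$. Second, for a unit vector $z$ and $0\le x\le1$, the cap $\{v:|\langle z|v\rangle|^2\ge x\}$ has measure $(1-x)^{d-1}$. In particular,

$$
\int|\langle z|v\rangle|^{2j}\,\mathrm dv=\frac{j!}{d(d+1)\cdots(d+j-1)} .
$$

Replacing a net by an average is in the spirit of PAC-Bayesian arguments such as [13].

*Proof of Theorem 2.* As before, we may assume $\tau:=t/2\le1$.

*Step I: a fixed direction.* Fix a unit vector $z$, and let $\xi=(d+1)|\langle z|v\rangle|^2$, where $v$ is a measurement outcome. Decompose $\rho$ into pure states and apply Hölder's inequality, with exponents $j+1$ and $(j+1)/j$, to each. For $j\ge1$, this gives

$$
\mathbb E\,\xi^j=d(d+1)^j\!\int\langle v|\rho|v\rangle\,|\langle z|v\rangle|^{2j}\,\mathrm dv
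\le d(d+1)^j\!\int|\langle z|v\rangle|^{2j+2}\,\mathrm dv\le(j+1)!\,.
$$

For $|\theta|\le\frac16$, it follows that

$$
\mathbb Ee^{\theta\xi}\le1+\theta\,\mathbb E\xi+\sum_{j\ge2}(j+1)|\theta|^j\le1+\theta\,\mathbb E\xi+4\theta^2\le e^{\theta\mathbb E\xi+4\theta^2}.
$$

The variable $n\langle z|N|z\rangle$ is a sum of $n$ independent copies of $\xi-\mathbb E\xi$. Hence $\mathbb E\cosh\big(\theta n\langle z|N|z\rangle\big)\le e^{4n\theta^2}$.

*Step II: averaging.* Take $\theta=3\tau/64$, and let $u$ be a unit top eigenvector of $N$. The cap $|\langle u|z\rangle|^2\ge\frac78$ has measure $8^{1-d}$, and on it $\langle z|N|z\rangle\ge\lambda_{\max}(N)-w/8$. On the corresponding cap around a bottom eigenvector, $\langle z|N|z\rangle\le\lambda_{\min}(N)+w/8$. By the arithmetic–geometric mean inequality,

$$
\int\cosh\big(\theta n\langle z|N|z\rangle\big)\,\mathrm dz
\ \ge\ 8^{1-d}e^{-\theta nw/8}\,\frac{e^{\theta n\lambda_{\max}(N)}+e^{-\theta n\lambda_{\min}(N)}}2
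\ \ge\ 8^{1-d}e^{3\theta nw/8}.
$$

Take expectations, then apply Step I and Markov's inequality:

$$
\Pr[w\ge\tau]\le8^{d-1}e^{4n\theta^2-3\theta n\tau/8}=8^{d-1}e^{-9nt^2/4096}.
$$

Since $\log8<2.2$ and $4096/9<480$, Proposition 3 completes the proof. ∎
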